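# The Number of Subproblems Needed for Portfolio Optimization with Transaction Costs

Claude

*Autonomous unpublished manuscript*

We consider the maximization of a smooth concave utility function of $n$ assets, with linear constraints and separable convex transaction costs. Best and Hlouskova (2005) solve this problem by a finite sequence of smooth subproblems, in each of which an asset may move in at most one direction from its target. We determine how many such subproblems a deterministic method needs when it sees the utility function only through them. Suppose an optimal portfolio trades at most $k$ assets and its nonzero trades differ in size by a factor of at most $\kappa$. Then $O(n\min\{k\log(n+\log\kappa),\,\log(n\kappa)\})$ subproblems suffice to reach an exact optimal solution, whatever the conditioning or degeneracy of the problem. For $2\log_2 n\le k\le n$, we prove that $\Omega(n\min\{k,\log(n\kappa)\}/\log n)$ subproblems are necessary in the worst case, and that $\Omega(nk)$ are necessary if $\kappa\ge 3^{nk}$. The upper bound places no limit on the work of choosing the subproblems. A variant that chooses each one in $O(n^3)$ operations needs $O(n^2\log(n\kappa))$ of them.

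*Key words:* convex programming; portfolio optimization; transaction costs; active set methods; oracle complexity

## 1. Introduction

An investor who revises a portfolio pays for every purchase and every sale. The cost has a kink at the current holding. If it were known which assets to buy and which to sell, the kinks could be ignored, and one smooth problem in $n$ variables would give the answer.

Best and Hlouskova (2005) built an algorithm on this observation. Their model is

$$
\begin{aligned}
\text{minimize:}\quad & f(x)+p(x^+)+q(x^-)\\
\text{subject to:}\quad & x-x^++x^-=\hat x,\quad Ax\le b,\\
& d\le x\le e,\quad x^+\ge0,\quad x^-\ge0.
\end{aligned}\tag{1.1}
$$

Here $x$ is the $n$-vector of holdings, $\hat x$ is a target, $-f$ is an expected utility function, and $p$ and $q$ are the costs of the purchases $x^+$ and sales $x^-$. Their algorithm specifies whether each asset may be bought, may be sold, or is held at its target. It solves the resulting smooth subproblem and uses the multipliers to release one held asset. They prove finite termination under a nondegeneracy assumption.

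Their operation count is proportional to the number of subproblems, and their experiments suggest that this number is small when few assets are traded. However, their proof bounds it only by $3^n$. We ask how many subproblems the approach needs when they are chosen as well as possible.

Best and Hlouskova (2003) give a linear iteration bound for a model with a diagonal covariance matrix. Costs with several kinks are treated by Best and Hlouskova (2007) and Potaptchik et al. (2008). Disser and Mosis (2026) show that the related methods of Wolfe and of Lawson and Hanson, which also admit one variable at a time, can take exponentially many iterations. Nutini et al. (2019) bound the time taken by a proximal gradient method to identify the zero variables, in terms of a condition number and a strict complementarity margin. Cutting plane methods reach relative error $\epsilon$ in $O(n\log(1/\epsilon))$ gradient evaluations, and this order is optimal for general convex functions (Nemirovski and Yudin 1983).

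A combinatorial analogue of our question is to find the sink of an acyclic unique sink orientation of the $n$-cube. Schurr and Szabó (2004) proved a deterministic lower bound of $\Omega(n^2/\log n)$ queries. Batziou et al. (2026) extended it to randomized methods, and Baligács et al. (2026) raised it to $n^{\Omega(\log n)}$. Those bounds do not apply to (1.1), because the orientations need not come from convex functions and a query returns signs instead of numerical multipliers.

Consider the problems (1.1) that satisfy Assumption 2.1 below and have an optimal solution with at most $k$ nonzero trades, the largest being at most $\kappa$ times the smallest. Let $N(n,k,\kappa)$ be the worst-case number of subproblems that the best deterministic method solves before reaching an optimal solution. The method learns about $f$ only through subproblems, and all other computation is free. Our main result is that, for $n\ge16$, $2\log_2n\le k\le n$, and an absolute constant $C$,

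$$
\frac{n\min\{k,\ \log_2(n\kappa)\}}{32\log_2 n}\ \le\ N(n,k,\kappa)\ \le\ C\,n\min\{k\log(n+\log\kappa),\ \log(n\kappa)\}.\tag{1.2}
$$

In the same range,

$$
N(n,k,\kappa)\ \ge\ \lfloor k/6\rfloor\,\lfloor n/16\rfloor\qquad\text{if }\kappa\ge3^{nk}.\tag{1.3}
$$

Thus the answer is $n\min\{k,\log(n\kappa)\}$, up to factors of order $\log n$ and $\log\log\kappa$. The upper bound involves no property of $f$, $A$, or the costs other than $k$ and $\kappa$. It remains polynomial in $n$ even when $\kappa$ is doubly exponential. It also gives relative error $\epsilon$ in $O(n^2\log(n+\log(1/\epsilon)))$ subproblems for every problem satisfying Assumption 2.1. The lower bounds show that trading few assets does not guarantee an easy search: each traded asset can cost $\Omega(n)$ subproblems. They use smooth nonquadratic utility functions and proportional costs.

The key to the upper bound is that the multipliers of a subproblem cut off a whole orthant of trades. For any finite list of candidate trades, we show that one orthant can be chosen so that every possible cut removes a fraction $1/(16n)$ of the list, *with a margin relative to each component*. It then suffices to list each trade by its order of magnitude and its first $O(\log n)$ digits.

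Several ingredients are borrowed. Eliminating a finite list of candidates by central queries appears in Maass and Turán (1994) and Chen et al. (2024). Our proof of the relative margin combines a regularized form of the transformation of Forster (2002) with the plank lemma of Bang (1951); see Hopkins et al. (2020) for related uses of the former. The lower bounds use the idea of Schurr and Szabó (2004) of giving up a few coordinates to survive $\Omega(n)$ queries, and the resisting oracle technique of Nemirovski and Yudin (1983).

Vectors are columns, a prime denotes transposition, and a dot denotes the derivative of a function of one variable. We assume $n\ge2$. In §2 we reduce (1.1) to a search over sign vectors and prove the key geometric result. Section 3 gives the algorithms, §4 proves the lower bounds, and §5 concludes.

## 2. Reduction to a Search over Sign Vectors

In this section we show what one subproblem reveals and how to choose an informative one. The main result is Theorem 2.1. We use the hypotheses of Best and Hlouskova (2005), without nondegeneracy.

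**Assumption 2.1.**

(i) $d<\hat x<e$, and $S=\{x\mid Ax\le b,\ d\le x\le e\}$ is nonempty.

(ii) $f$ is convex and twice differentiable.

(iii) $p(x^+)=\sum_ip_i(x_i^+)$ and $q(x^-)=\sum_iq_i(x_i^-)$, where each $p_i$ and $q_i$ is convex, nondecreasing, and twice differentiable.

We work with the trades $y=x-\hat x$. Because the costs are nondecreasing, nothing is gained by both buying and selling an asset. Therefore (1.1) is equivalent to minimizing the convex function

$$
\Phi(y)=f(\hat x+y)+\sum_{i=1}^nc_i(y_i),\qquad c_i(t)=p_i(\max\{t,0\})+q_i(\max\{-t,0\}),
$$

over the polytope $Y=S-\hat x$.

**Definition 2.1.** A *sign vector* is an element $s$ of $\{-1,1\}^n$. A vector $g$ *conforms to* $s$ if $s_ig_i\ge0$ for all $i$. The *cell* $Y(s)$ consists of the points of $Y$ that conform to $s$. The subproblem $\mathrm{SUB}(s)$ is to minimize $\Phi$ over $Y(s)$.

This is the subproblem of Best and Hlouskova in which no asset is held fixed. Their other subproblems are posed on faces of cells. As in their analysis, subproblems are solved exactly.

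**Definition 2.2.** The *spread* of $y\ne0$ is $\kappa(y)=\|y\|_\infty/\min\{|y_i|\mid y_i\ne0\}$. We set $\kappa(0)=1$.

The first lemma turns the multipliers $v_i$ and $w_i$ of their optimality test into a cut.

**Lemma 2.1.** *Let Assumption 2.1 be satisfied. Let $y^s$ solve $\mathrm{SUB}(s)$, let $u$ be a vector of multipliers for $Ax\le b$, and let $r=\nabla f(\hat x+y^s)+A'u$. If $y_i^s=0$, define*

$$
v_i=r_i+\dot p_i(0),\qquad w_i=-r_i+\dot q_i(0),\qquad g_i=\min\{v_i,0\}-\min\{w_i,0\}.
$$

*If $y_i^s\ne0$, define $g_i=0$. Then $g$ conforms to $s$, and*

$$
\Phi(y)\ge\Phi(y^s)+g'y\qquad\text{for all }y\in Y.\tag{2.1}
$$

*Proof.* Suppose $y_i^s=0$. The bounds $d_i$ and $e_i$ are then inactive. The Karush–Kuhn–Tucker (KKT) conditions for $\mathrm{SUB}(s)$ give $v_i\ge0$ if $s_i=1$, and $w_i\ge0$ if $s_i=-1$. In both cases $s_ig_i\ge0$. Because $v_i+w_i\ge0$, we also have $-w_i\le g_i\le v_i$. Thus $\zeta_i=g_i-r_i$ lies in $[-\dot q_i(0),\dot p_i(0)]$, which is the subdifferential of $c_i$ at $0$.

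Suppose $y_i^s\ne0$, and let $\zeta_i=\dot c_i(y_i^s)$. The sign constraint on asset $i$ is inactive, so the KKT conditions give $(r_i+\zeta_i)(y_i-y_i^s)\ge0$ for all $y\in Y$.

Complementary slackness gives $u'A(y-y^s)\le0$ for $y\in Y$. By convexity,

$$
\Phi(y)-\Phi(y^s)\ \ge\ \sum_{i=1}^n(r_i+\zeta_i)(y_i-y_i^s)\ \ge\ g'y.\qquad\square
$$

**Definition 2.3.** To *probe* $s$ is to produce a vector $g$ conforming to $s$, and possibly a point $y^s\in Y$, with the following property. For each $y\in Y$, either a point was produced and $\Phi(y^s)\le\Phi(y)$, or $g'y<0$.

If $Y(s)$ is nonempty, Lemma 2.1 shows that one subproblem probes $s$. If $Y(s)$ is empty, the orthant of $s$ can be strictly separated from $Y$. The separating vector conforms to $s$ and satisfies $g'y<0$ on $Y$, so linear programming probes $s$ without reference to $f$. If a probe returns $g=0$, then $y^s$ is optimal.

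The algorithm of Best and Hlouskova starts each subproblem from the preceding solution, so its objective value never increases. The next lemma shows that this property can be kept at the cost of a factor $n+1$, provided several assets may be released at once.

**Lemma 2.2.** *Let Assumption 2.1 be satisfied. From any $y\in Y$, a sign vector $s$ can be probed by at most $n+1$ subproblems, each of which has the preceding point as a feasible solution.*

*Proof.* Let $t_i$ be the sign of $y_i$ if $y_i\ne0$, and let $t_i=s_i$ otherwise. Then $y\in Y(t)$. Let $B=\{i\mid t_i\ne s_i\}$. Solve $\mathrm{SUB}(t)$ and form $g$ as in Lemma 2.1.

If $y_i^t\ne0$ for all $i\in B$, then $g$ vanishes on $B$. It therefore conforms to $s$, and by (2.1) we have probed $s$. Otherwise, repeat with $y^t$ in place of $y$. The new set $B$ is $\{i\in B\mid y_i^t\ne0\}$, which is strictly smaller. $\square$

The following is a form of the lemma of Bang (1951). We include the standard proof.

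**Lemma 2.3.** *Let $m\in\mathbb R^n$ and $\gamma>0$. Let $\Sigma$ be positive semidefinite with $\sigma_i=\sqrt{\Sigma_{ii}}>0$. In $O(n^3)$ operations one can find a sign vector $s$ such that every $g$ conforming to $s$ satisfies*

$$
g'm+\gamma n\sqrt{g'\Sigma g}\ \ge\ \frac\gamma2\sum_{i=1}^n|g_i|\sigma_i.\tag{2.2}
$$

*Proof.* Let $a_i=m_i/\sigma_i$ and $\Gamma_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$. Then $0\le s'\Gamma s\le n^2$ for all sign vectors $s$. Reversing $s_i$ changes $2a's+\gamma s'\Gamma s$ by $4\bigl(\gamma-s_i(a+\gamma\Gamma s)_i\bigr)$.

Start with an $s$ that maximizes $a's$, and reverse a component whenever $s_i(a+\gamma\Gamma s)_i<\gamma/2$. Each reversal gains more than $2\gamma$, and the total gain is at most $\gamma n^2$. After at most $n^2/2$ reversals, each costing $O(n)$ operations,

$$
s_i(a+\gamma\Gamma s)_i\ge\gamma/2\qquad\text{for all }i.
$$

Multiply by $|g_i|\sigma_i$ and sum over $i$. With $h_i=g_i\sigma_i$, this gives $g'm+\gamma h'\Gamma s\ge(\gamma/2)\sum_i|g_i|\sigma_i$. Finally, $h'\Gamma s\le\sqrt{h'\Gamma h}\sqrt{s'\Gamma s}\le n\sqrt{g'\Sigma g}$. $\square$

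From now on let

$$
\delta=\frac1{256n^3}.
$$

**Theorem 2.1.** *For every nonempty finite family $Z$ of $n$-vectors, there is a sign vector $s$ such that every $g$ conforming to $s$ satisfies*

$$
g'z\ \ge\ \delta\sum_{i=1}^n|g_iz_i|\tag{2.3}
$$

*for at least $|Z|/(16n)$ members $z$ of $Z$.*

*Proof.* Suppose first that no member of $Z$ has a zero component. Let $\mathbb E$ denote the average over $Z$, and define

$$
\gamma=\frac1{4n^{3/2}},\qquad\eta=\frac\gamma4,\qquad M_z=zz'+\eta^2\operatorname{Diag}(z_1^2,\dots,z_n^2).
$$

Each $M_z$ is positive definite. Minimize $\mathbb E\ln\operatorname{tr}(QM_z)$ over the positive definite matrices $Q$ with $\det Q=1$. Because $\operatorname{tr}(QM_z)\ge\lambda_{\min}(M_z)\operatorname{tr}Q$, the level sets are compact and a minimizer $Q$ exists.

The Lagrange condition says that $\mathbb E[M_z/\operatorname{tr}(QM_z)]$ is a multiple of $Q^{-1}$. Multiplying by $Q$ and taking traces shows that the multiple is $1/n$. Let

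$$
\bar z=\frac z{\sqrt{\operatorname{tr}(QM_z)}},\qquad m=\mathbb E\bar z,\qquad\Sigma=\mathbb E\bar z\bar z',\qquad\sigma_i=\sqrt{\Sigma_{ii}}.
$$

Then

$$
\Sigma+\eta^2\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)=\frac1nQ^{-1},\tag{2.4}
$$

and each $\bar z$ satisfies

$$
\bar z'Q\bar z+\eta^2\sum_iQ_{ii}\bar z_i^2=1.\tag{2.5}
$$

Choose $s$ by Lemma 2.3 with these $m$, $\Sigma$, and $\gamma$. Let $g$ conform to $s$. The case $g=0$ is trivial, so scale $g$ to make $g'Q^{-1}g=1$. Define

$$
X=g'\bar z,\qquad\alpha=\sqrt{\mathbb EX^2}=\sqrt{g'\Sigma g},\qquad\xi=\sum_i|g_i|\sigma_i.
$$

By (2.5) and the Cauchy–Schwarz inequality, $|X|\le1$.

We first bound $\alpha$ from below. By (2.2), $\gamma\xi/2\le\mathbb EX+\gamma n\alpha\le2\alpha$, so $\eta\xi\le\alpha$. It follows from (2.4) that

$$
\frac1n=\alpha^2+\eta^2\sum_ig_i^2\sigma_i^2\le\alpha^2+\eta^2\xi^2\le2\alpha^2.
$$

In particular, $\gamma n=1/(4\sqrt n)\le\alpha/2$. A second use of (2.2) gives $\mathbb EX\ge-\gamma n\alpha\ge-\alpha^2/2$. Since $\mathbb E|X|\ge\mathbb EX^2=\alpha^2$, we obtain

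$$
\mathbb E\max\{X,0\}=\frac{\mathbb E|X|+\mathbb EX}2\ge\frac{\alpha^2}4\ge\frac1{8n}.
$$

Because $X\le1$, at least a fraction $1/(16n)$ of $Z$ has $X\ge1/(16n)$.

The normalization of $g$ and the Cauchy–Schwarz inequality give $|g_i|\le\sqrt{Q_{ii}}$. Therefore, by (2.5),

$$
\sum_i|g_i\bar z_i|\le\sqrt n\Bigl(\sum_iQ_{ii}\bar z_i^2\Bigr)^{1/2}\le\frac{\sqrt n}\eta=16n^2.
$$

Thus $X\ge1/(16n)$ implies (2.3) for $\bar z$, and hence for $z$.

For general $Z$, replace every zero component by $\tau>0$. Along some sequence $\tau\to0$, the preceding argument gives the same $s$. Fix $g$ conforming to $s$. Along a subsequence, the perturbed vectors satisfying (2.3) come from the same members of $Z$. Letting $\tau\to0$ in (2.3) completes the proof. $\square$

## 3. Two Solution Algorithms

We now prove the upper bound in (1.2). Algorithm A gives the first term of the minimum, and Algorithm B gives the second.

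Call $z$ a *candidate* if each nonzero component has the form $z_i=\pm(1+\delta)^{-j_i}$ with an integer $j_i\ge0$. Define its *length* by

$$
h(z)=\sum_{i:\,z_i\ne0}\log_2\bigl(4n(j_i+2)^2\bigr),
$$

and let $Z_\ell$ be the set of candidates of length at most $2^\ell$. Summing over all candidates,

$$
\sum_z2^{-h(z)}=\Bigl(1+\frac1{2n}\sum_{j\ge0}\frac1{(j+2)^2}\Bigr)^n<2.
$$

Consequently,

$$
|Z_\ell|<2^{2^\ell+1}.\tag{3.1}
$$

**Algorithm A**

*Initialization:* Set $\ell=0$ and $Z=\varnothing$.

*Step 1: Choice of Sign Vector.* If $Z$ is empty, replace $\ell$ with $\ell+1$ and set $Z=Z_\ell$. Choose $s$ for $Z$ as in Theorem 2.1.

*Step 2: Probe and Optimality Test.* Probe $s$ to obtain $g$. If $g=0$, STOP with the optimal solution $y^s$.

*Step 3: Update.* Delete from $Z$ every $z$ satisfying (2.3), and go to Step 1.

**Theorem 3.1.** *Let Assumption 2.1 be satisfied. Let $\tilde y\in Y$ have at most $k\ge1$ nonzero components and spread at most $\kappa$. Within*

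$$
72\,nk\log_2\bigl(4n(3+512n^3\ln\kappa)^2\bigr)=O\bigl(nk\log(n+\log\kappa)\bigr)
$$

*probes, Algorithm A produces a feasible point whose objective value is at most $\Phi(\tilde y)$. In particular, if $\tilde y$ is optimal, it produces an optimal solution. The algorithm does not use $k$ or $\kappa$.*

*Proof.* If $\tilde y=0$, the first probe suffices. Otherwise let $\bar y=\tilde y/\|\tilde y\|_\infty$. Let $z$ be the candidate with the same signs and zeros as $\bar y$ and with

$$
j_i=\left\lceil\frac{\ln(1/|\bar y_i|)}{\ln(1+\delta)}\right\rceil\le1+512n^3\ln\kappa.
$$

Then $|\bar y_i-z_i|\le\delta|z_i|$ for all $i$.

Until a point of the required quality is produced, every probe has $g'\bar y<0$. For such a probe,

$$
g'z\le g'\bar y+\delta\sum_i|g_iz_i|<\delta\sum_i|g_iz_i|,
$$

so $z$ is not deleted.

By Theorem 2.1, each probe deletes at least a fraction $1/(16n)$ of $Z$. By (3.1), the set $Z_\ell$ is exhausted after at most $1+16n\ln|Z_\ell|\le18n2^\ell$ probes. Thus $Z_1,\dots,Z_\ell$ are all exhausted within $36n2^\ell$ probes.

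Take the least $\ell$ with $2^\ell\ge h(z)$. Then $z\in Z_\ell$ and $2^\ell<2h(z)$. The required point must therefore appear within $72n\,h(z)$ probes. The bound on $j_i$ completes the proof. $\square$

The dependence on the optimal solution disappears if a small error is allowed. Let $\rho_i=\max_{y\in Y}|y_i|$, which does not depend on $f$, and let $\Delta=\max_Y\Phi-\min_Y\Phi$.

**Corollary 3.1.** *Let Assumption 2.1 be satisfied, and measure each asset with $\rho_i>0$ in units of $\rho_i$. For every $0<\epsilon\le1/8$, Algorithm A produces a feasible point of value at most $\min_Y\Phi+\epsilon\Delta$ within $O(n^2\log(n+\log(1/\epsilon)))$ probes.*

*Proof.* In these units each $\rho_i$ is $0$ or $1$. Let $y^*$ be optimal, and choose $y^{(j)}\in Y$ with $|y_j^{(j)}|=\rho_j$. For independent $t_j$ uniform on $[0,1]$, let

$$
\tilde y=y^*+\frac\epsilon n\sum_{j=1}^nt_j(y^{(j)}-y^*).
$$

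By convexity, $\tilde y\in Y$ and $\Phi(\tilde y)\le\Phi(y^*)+\epsilon\Delta$.

Consider an $i$ with $\rho_i=1$. If $|y_i^*|\ge1/2$, then $|\tilde y_i|\ge1/4$. Otherwise, given the other $t_j$, the component $\tilde y_i$ is uniform on an interval of length at least $\epsilon/(2n)$. Hence $|\tilde y_i|<\epsilon/(8n^2)$ with probability at most $1/(2n)$. Some choice of the $t_j$ therefore gives $\kappa(\tilde y)\le8n^2/\epsilon$. Apply Theorem 3.1. $\square$

The second algorithm is a center of gravity method, with Lemma 2.3 used to make its termination exact. We need two known facts. Let $E$ be a convex body in $\mathbb R^n$ whose uniform distribution has mean $m$ and covariance matrix $\Sigma$.

**(F1)** Every $y\in E$ satisfies $(y-m)'\Sigma^{-1}(y-m)\le(n+1)^2$ (Kannan et al. 1995).

**(F2)** For $g\ne0$ and $t\ge0$, the part of $E$ where $g'(y-m)\ge t\sqrt{g'\Sigma g}$ has at least a fraction $\exp(-1)-t$ of the volume (Bertsimas and Vempala 2004).

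**Algorithm B**

*Initialization:* Given $K\ge1$, set $E=[-2,2]^n$.

*Step 1: Choice of Sign Vector.* Compute $m$ and $\Sigma$ for $E$. Let $\sigma_i=\sqrt{\Sigma_{ii}}$ and $U=\{i\mid\sigma_i\ge1/((n+1)K)\}$. For $i\notin U$, choose $s_i$ with $s_im_i\ge0$. Choose the remaining signs by applying Lemma 2.3, with $\gamma=1/(10n)$, to the parts of $m$ and $\Sigma$ indexed by $U$.

*Step 2: Probe and Optimality Test.* Probe $s$ to obtain $g$. If $g=0$, STOP with the optimal solution $y^s$.

*Step 3: Update.* Let $\tilde g$ agree with $g$ on $U$ and vanish elsewhere. Replace $E$ with its intersection with

$$
\Bigl\{y\ \Big|\ \tilde g'(y-m)\le\tfrac1{10}\sqrt{\tilde g'\Sigma\tilde g}\Bigr\},\tag{3.2}
$$

and go to Step 1.

In the *ellipsoidal variant*, $E$ starts as the ball of radius $2\sqrt n$ about the origin. The quantities $m$ and $\Sigma$ are instead defined by writing $E=\{y\mid(y-m)'\Sigma^{-1}(y-m)\le(n+1)^2\}$. Step 3 replaces $E$ with the smallest ellipsoid containing the intersection. The cut (3.2) passes through the copy of $E$ shrunk about its center by the factor $1/(10(n+1))$. For such a shallow cut, the update takes $O(n^2)$ operations and multiplies the volume by at most $\exp(-c/n)$, where $c>0$ is an absolute constant (Grötschel et al. 1988, Chapter 3).

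**Theorem 3.2.** *Let Assumption 2.1 be satisfied, and let $\tilde y\in Y$ have spread at most $K$.*

(a) *Algorithm B produces a feasible point of value at most $\Phi(\tilde y)$ within $O(n\log(nK))$ probes.*

(b) *The ellipsoidal variant does so within $O(n^2\log(nK))$ probes, using $O(n^3)$ arithmetic operations and square roots between probes.*

*Proof.* We may assume $\tilde y\ne0$. Let $\bar y=\tilde y/\|\tilde y\|_\infty$ and $\tau=1/(20n(n+1)K)$. We claim that, until the required point is produced, $\tilde g\ne0$ and $E$ contains the cube $D=\bar y+[-\tau,\tau]^n$.

Initially $D\subseteq E$. Suppose this holds at Step 1. For $i\notin U$, (F1) or the definition of the ellipsoid gives $|\bar y_i-m_i|\le(n+1)\sigma_i<1/K$. Since nonzero components of $\bar y$ have size at least $1/K$, it follows that $s_i\bar y_i\ge0$. Hence $g_i\bar y_i\ge0$ for $i\notin U$, and

$$
\tilde g'\bar y\le g'\bar y<0.
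$$

In particular, $\tilde g\ne0$. By Lemma 2.3, every $y\in D$ satisfies

$$
\tilde g'y<\tau\|\tilde g\|_1\le\frac1{20n}\sum_{i\in U}|g_i|\sigma_i\le\tilde g'm+\tfrac1{10}\sqrt{\tilde g'\Sigma\tilde g}.
$$

Thus $D$ lies in (3.2), which proves the claim.

The volume of $E$ starts at no more than $(4\sqrt n)^n$ and remains at least $(2\tau)^n$. By (F2), each step of Algorithm B multiplies it by at most $1-\exp(-1)+1/10<3/4$. In the ellipsoidal variant the factor is at most $\exp(-c/n)$. Both bounds follow. $\square$

**Remark 3.1.**

(a) The spread need not be known. Run Algorithm B with $K=n,n^2,n^4,\dots$, each time for the number of probes given by Theorem 3.2. The total has the same order as the last run. Alternating this procedure with Algorithm A gives one method that attains the upper bound in (1.2).

(b) Under the nondegeneracy assumption of Best and Hlouskova (2005), the multipliers are unique. The test $g=0$ then succeeds as soon as an optimal solution appears. Without that assumption, optimality of $y^s$ can be decided by checking the KKT conditions, which is a linear feasibility problem in the multipliers.

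(c) Algorithm A handles exponentially many candidates, and Algorithm B uses exact centroids. Only for the ellipsoidal variant do we claim polynomial work between subproblems.

## 4. Lower Bounds

We prove the lower bounds for methods that receive much more information than a subproblem provides.

**Definition 4.1.** A *cell method* is a deterministic procedure that knows all the data of (1.1) except $f$. At each step it names a sign vector $s$. It is then told the values of $f$ and of all its derivatives at every point of $\hat x+Y(s)$.

A cell method can solve any subproblem within a named cell, including one with fixed assets or additional constraints. The definition therefore covers the algorithm of Best and Hlouskova with any deterministic release rule, as well as the algorithms of §3. Evaluating $f$ and its derivatives at a single point counts as one step.

We use the following data, where $P>0$ is arbitrary:

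$$
d_i=0,\quad\hat x_i=1,\quad e_i=2,\quad p_i(t)=q_i(t)=Pt,\quad\text{no constraints }Ax\le b.\tag{4.1}
$$

Thus $Y=[-1,1]^n$.

**Definition 4.2.** Let $0<\beta\le1$. An *$(N,\beta)$-strategy* answers each of $N$ successive sign vectors $s^t$, before seeing the next, with a vector $g^t$ that conforms to $s^t$ and has $\|g^t\|_1=1$. It then produces a vector $\tilde y$ such that $\|\tilde y\|_\infty\le1/2$ and $(g^t)'\tilde y\le-\beta$ for all $t$.

**Lemma 4.1.** *Let an $(N,\beta)$-strategy and a cell method be given. There is an infinitely differentiable convex $f$ such that (1.1), with the data (4.1), has a unique optimal trade vector. This vector is one produced by the strategy, and it lies in none of the first $N$ cells named by the method.*

*Proof.* Let $\lambda=\beta/16$, $\rho=\beta/8$, and $a=2nP/\lambda^{N+1}$. Let $\varphi$ be an even, infinitely differentiable probability density supported in $[-\rho,\rho]^n$. Distances in this proof are in the maximum norm.

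When the method names $s^t$, obtain $g^t$ from the strategy and define

$$
l_t(y)=\lambda^t\bigl((g^t)'y+\beta/2\bigr),\qquad F_t=\max\{l_1,\dots,l_t\}.
$$

Answer as if $f(\hat x+y)$ were the convolution $a(F_t*\varphi)(y)$.

After $N$ steps, obtain $\tilde y$ and let $\tilde s\in\{-1,0,1\}^n$ be its vector of signs. Define

$$
\psi(y)=\frac{\|y-\tilde y\|_2^2}{4n}-\frac{\tilde s'y}{2n},\qquad F=\max\{F_N,\lambda^{N+1}\psi\},\qquad f(\hat x+y)=a(F*\varphi)(y).
$$

Then $f$ is convex and infinitely differentiable. Within distance $2\rho$ of $Y$, we have $|l_t|\le2\lambda^t$ and $|\psi|\le2$.

Within distance $2\rho$ of $Y(s^t)$, we have $(g^t)'y\ge-\beta/4$, so $l_t(y)\ge4\lambda^{t+1}$. Every later piece of $F$ is at most $2\lambda^{t+1}$ there. Hence $F=F_t$ on that set, and $f$ agrees with the $t$th answer on a neighborhood of the cell. By induction, the method applied to $f$ names exactly $s^1,\dots,s^N$.

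Within distance $2\rho$ of $\tilde y$, each $l_t$ is at most $-\lambda^t\beta/4\le-4\lambda^{N+1}$. Thus $F=\lambda^{N+1}\psi$ there. Near $\tilde y$, therefore,

$$
\Phi(y)=\frac P2\|y-\tilde y\|_2^2+P\bigl(\|y\|_1-\tilde s'y\bigr)+\text{constant}.
$$

It follows that $\tilde y$ is a strict local minimizer, and by convexity it is the unique minimizer. Since $(g^t)'\tilde y<0$, it does not lie in $Y(s^t)$. $\square$

It remains to construct long strategies. We arrange the possible optimal trades in a tree, so that each answer excludes at most one of them.

**Definition 4.3.** A *trading tree* is a finite rooted tree in which each internal node $a$ carries an asset $i(a)$, with different nodes carrying different assets. An internal node has one or two children, reached by edges with distinct labels from $\{-1,1\}$.

A leaf at depth $j$ has *weight* $2^{-j}$, and $W$ denotes the total weight of the leaves. The *stem* consists of the internal nodes above the first node with two children, or of all internal nodes if there is no such node. The *size* $M$ is the number of internal nodes outside the stem.

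To *delete* a leaf is to remove it, together with every ancestor that has no leaf left below it. The assets of removed nodes become available again. Deleting leaves never increases $M$. A tree has at most $M+1$ leaves, and its stem has at most $\log_2(1/W)$ nodes.

**Example 4.1.** Let the root carry asset 1, its $+1$ child carry asset 2, and its $-1$ child carry asset 3. With unit trade sizes, the four leaves represent the trades $(1,\pm1,0)'$ and $(-1,0,\pm1)'$. Any sign vector with $s_1=s_2=1$ can be answered by a positive multiple of $g=(3,9,0)'$. This has inner product $12$ with $(1,1,0)'$, and $-6$, $-3$, $-3$ with the other three trades. Only one leaf is excluded.

The general strategy has positive integer parameters $R$, $H$, and $L$, with $L$ even. Let $\theta=3^{-H}$. Starting from a single leaf, it performs the following steps for each round $r=1,\dots,R$.

*Growth.* Let $W$ be the current weight. While some leaf has weight greater than $W/L$, make it an internal node $a$ with an available asset and two leaves as children. Assign it the trade size $\omega(a)=\theta^r$.

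*Answers.* Answer the next $L/2$ sign vectors as follows. Given $s$, walk from the root, leaving each node $a$ by the edge labeled $s_{i(a)}$. Stop at a leaf or at a node where the required edge is missing. Call a visited internal node *decisive* if it has two children or if the walk stops there. Let $a_1,\dots,a_J$ be the decisive nodes in order. Define

$$
\hat g_{i(a_j)}=\frac{3^js_{i(a_j)}}{\omega(a_j)},\qquad j=1,\dots,J,\tag{4.2}
$$

with all other components zero, and answer $\hat g/\|\hat g\|_1$. If the walk reached a leaf, delete that leaf.

*Pruning.* Delete some of the leaves, but not all, by a rule specified below.

Growth leaves $W$ unchanged, and the answers remove at most half of it. Hence the tree never becomes empty. At the end, choose a leaf of least depth. For each internal node $a$ on its path, let $\tilde y_{i(a)}$ be $\omega(a)$ times the label of the edge taken from $a$. The other components of $\tilde y$ are zero.

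**Lemma 4.2.** *Suppose that an asset is always available during growth and that no walk has more than $H$ decisive nodes. Then this is an $(RL/2,\,3^{-H(R+1)})$-strategy. The number of nonzero components of $\tilde y$ is the depth of the chosen leaf, and $\kappa(\tilde y)\le3^{H(R-1)}$.*

*Proof.* The last sentence follows from the definition of $\tilde y$, as does $\|\tilde y\|_\infty\le\theta\le1/3$.

Consider an answer in round $r$. The chosen leaf is, or descends from, a leaf $b$ that was present at that time and was not deleted by the answer. The path to $b$ must therefore disagree with $s$ at some node. The first such node is visited by the walk. It either has two children or lacks the edge required by $s$, so it is a decisive node $a_j$. In particular, $\hat g\ne0$.

The nodes $a_1,\dots,a_j$ contribute

$$
3+\cdots+3^{j-1}-3^j=-\frac{3^j+3}2\le-3
$$

to $\hat g'\tilde y$. The other ancestors of $b$ contribute nothing, because the assets in the tree were distinct at the time of the answer.

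The remaining internal nodes on the final path were created in later rounds. They may reuse assets that appear in (4.2), but their trade sizes are at most $\theta^{r+1}$. Each $\omega$ in (4.2) is at least $\theta^r$. These nodes therefore contribute at most $\theta(3+\cdots+3^H)\le3/2$ in total.

Thus $\hat g'\tilde y\le-3/2$, while $\|\hat g\|_1\le(3/2)\,3^H\theta^{-R}=(3/2)\,3^{H(R+1)}$. Since $\hat g$ conforms to $s$, the lemma follows. $\square$

**Theorem 4.1.** *Let $n\ge16$, $2\log_2n\le k\le n$, and $\kappa\ge1$. For every cell method there is an infinitely differentiable convex $f$ with the following properties. Problem (1.1) with the data (4.1) has a unique optimal trade vector. This vector has at most $k$ nonzero components and spread at most $\kappa$. It lies in none of the first $N$ cells named by the method, where*

(a) *$N\ge n\min\{k,\log_2(n\kappa)\}/(32\log_2n)$;*

(b) *if $\kappa\ge3^{nk}$, one may instead take $N=\lfloor k/6\rfloor\lfloor n/16\rfloor$.*

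*Proof.* By Lemmas 4.1 and 4.2, it suffices to choose the parameters and the pruning rule.

(a) Let $L$ be the power of two with $n/4<L\le n/2$. Let $H=1+\log_2L\le\log_2n$ and

$$
R=\min\left\{\left\lfloor\frac k{2\log_2n}\right\rfloor,\ 1+\left\lfloor\frac{\log_2\kappa}{2\log_2n}\right\rfloor\right\}.
$$

Prune all but one leaf. Each growth step then attaches a complete binary tree with $L$ leaves to a path. Hence no walk has more than $H$ decisive nodes.

The final depth is $R\log_2L\le k/2$, and at most $k/2+L\le n$ assets are ever in use. The spread is at most $3^{H(R-1)}\le n^{2(R-1)}\le\kappa$.

The first term defining $R$ is at least $k/(4\log_2n)$. The second is at least $\max\{1,\log_2\kappa/(2\log_2n)\}$, and hence at least $\log_2(n\kappa)/(3\log_2n)$. Since $N=RL/2\ge Rn/8$, part (a) follows.

(b) Let $L=2\lfloor n/16\rfloor$, $R=\lfloor k/6\rfloor$, and $H=n$. Prune by Lemma A.1 (see the appendix), which keeps at least one third of the weight and leaves at most half of the size.

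During growth, a leaf of weight $w>W/L$ is replaced by a complete binary tree with fewer than $2wL/W$ leaves. Growth therefore adds fewer than $2L$ internal nodes. By induction, $M\le2L$ after each round, and $M\le4L\le n/2$ at all times.

Each round keeps at least one sixth of the weight, so $W\ge6^{-R}$ throughout. The stem consequently has at most $R\log_26\le0.44k$ nodes. Fewer than $n$ assets are ever in use, and the hypotheses of Lemma 4.2 hold.

The final tree has at most $2L+1\le n$ leaves. One of them has weight at least $6^{-R}/n$, and thus depth at most $0.44k+\log_2n\le k$. The spread is at most $3^{n(R-1)}\le3^{nk}$. Finally, $N=RL/2=\lfloor k/6\rfloor\lfloor n/16\rfloor$. $\square$

Theorems 3.1, 3.2, and 4.1 together prove (1.2) and (1.3). Allowing a method to output a solution without naming its cell saves at most one step.

**Remark 4.1.**

(a) For $1\le k<2\log_2n$, use a single round with $L=2^{\min\{k,\lfloor\log_2n\rfloor\}}$. This gives the lower bound $\min\{2^k,n\}/4$ with spread one. Conversely, a union bound over random sign vectors shows that some $O(k2^k\log n)$ of them exhibit every sign pattern on every $k$ assets. One of their cells contains an optimal solution. Together with Theorem 3.1, this shows that $N(n,k,\kappa)$ is $\min\{2^k,n\}$ in this range, up to factors polynomial in $\log n$ and $\log\log\kappa$.

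(b) Theorem 4.1 says nothing about mean-variance utility alone, because a quadratic function is determined by its derivatives at one point.

## 5. Conclusion

We have determined, up to factors in $\log n$ and $\log\log\kappa$, how many subproblems a deterministic method needs in order to treat transaction costs implicitly. When at least $2\log_2n$ assets may be traded, the answer is $n\min\{k,\log(n\kappa)\}$. The upper bound requires neither strong convexity nor nondegeneracy. It is attained, with a further factor $n+1$, by a descent method that starts each subproblem from the preceding solution. The lower bounds hold even if each subproblem reveals the whole utility function on its cell.

Three questions remain open. We have not been able to remove the term $\log\log\kappa$ and obtain a polynomial bound in $n$ alone. We do not know whether the doubly logarithmic bound can be attained with polynomial work between subproblems. Finally, our lower bounds do not cover randomized methods.

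## Appendix

The pruning rule in Theorem 4.1(b) is the usual separator argument for trees.

**Lemma A.1.** *From a trading tree of weight $W$ and size $M$, leaves can be deleted so that the remaining tree has weight at least $W/3$ and size at most $M/2$.*

*Proof.* If $M=0$, delete nothing. Otherwise, the internal nodes outside the stem form a tree rooted at the first node with two children. Among them, choose a deepest node $a$ whose subtree contains more than $M/2$ internal nodes.

Divide the leaves into at most three classes: those in the subtree of each child of $a$, and those not below $a$. Keep a class of largest weight and delete the others. At least $W/3$ remains.

If the class of a child is kept, then $a$ and all its ancestors belong to the new stem. The other internal nodes lie in that child's subtree, which has at most $M/2$ of them by the choice of $a$. If the third class is kept, more than $M/2$ internal nodes outside the stem are removed, and the old stem remains part of the new one. In both cases the size is at most $M/2$. $\square$
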